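# Learning User Preferences under Unknown Demand: Optimal Adaptation in Coordinated Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that pays users to explore must learn incentives for $K$ related tasks without knowing how often each task will come up. Hirnschall et al. model the relation between tasks by an arbitrary convex constraint and prove an $O(\sqrt{TK})$ regret bound, which depends neither on the constraint nor on the tasks that occur. We give an algorithm that retains this bound and, on every sequence, is within a factor $\tilde O(K^{1/6})$ of the optimal regret of a learner who is told all task counts in advance. The factor is independent of the dimension of the weights. It improves on the $\tilde O(\sqrt K)$ that follows from known methods, and its exponent is optimal. The algorithm is not efficient, and this cannot be avoided when the constraint is accessed through projections. For scalar weights, we show that the best factor attainable with polynomially many projections is $\tilde\Theta(K^{1/3})$.

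## 1 Introduction

Sharing economy platforms use discounts to steer users toward options that would otherwise go untried. The right discount depends on the pair of options involved, so a platform faces many learning tasks whose answers constrain one another. Hirnschall, Singla, Tschiatschek and Krause (2018) model this as online convex optimization with $K$ tasks and a joint competing weight vector in a convex set $S^*$. Their algorithm, CoOL, takes gradient steps on single tasks and occasionally projects onto $S^*$. With the best learning rate, their main theorem bounds its regret over $T$ rounds by a leading term $2DG\sqrt{TK}$, with further charges for sporadic and approximate projections. Here $D$ bounds diameters and $G$ bounds gradients.

As they point out, this bound reflects neither the structure nor the sequence of tasks, and independent learners also achieve it. Yet demand decides which constraints matter. If users only ask about a tightly coupled group of tasks, learning is easy however large the rest of $S^*$ may be.

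The natural benchmark is therefore $\mathrm{OPT}(\tau)$, the optimal regret of a learner who is told the number $\tau_z$ of rounds of each task $z$. No algorithm can guarantee less on sequences with these counts. The gap to the CoOL bound can be of order $K$: if $S^*$ is the unit $\ell_1$ ball and each task occurs once, then $\mathrm{OPT}(\tau)\le 2G$. We ask how close one learner can come to $\mathrm{OPT}(\tau)$ for all $\tau$ at once. The best general factor that we can derive from earlier work is $\tilde O(\sqrt K)$ (Section 6).

### Our Contributions

- **Adaptation to structure and demand:** For every convex structure and every dimension, we obtain regret at most $\min\{2DG\sum_z\sqrt{\tau_z},\ \tilde O(K^{1/6})\,\mathrm{OPT}(\tau)\}$. The first term is at most $2DG\sqrt{TK}$.
- **Optimality:** For some structure, every algorithm loses a factor $K^{1/6}/36$.
- **Computational efficiency:** For scalar weights, a factor $\tilde O(K^{1/3})$ is attainable in polynomial time from approximate projections. Polynomially many projections cannot give a smaller exponent.

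## 2 Preliminaries

**Tasks.** Each task $z\in[K]$ has a compact convex set $S_z\subset\mathbb R^d$ of diameter at most $D$. The structure is a nonempty closed convex set $S^*\subseteq S_1\times\dots\times S_K$.

**Protocol.** The horizon $T$ is known. In round $t$, an adaptive adversary names a task $z^t$. The learner picks $w^t\in S_{z^t}$, suffers a convex loss $l^t(w^t)$, and observes a subgradient $g^t$ with $\|g^t\|\le G$. We write $\tau^t_z$ for the number of occurrences of $z$ up to and including round $t$, and $\tau=\tau^T$.

**Objective.** The regret is
$$\mathrm{Regret}=\sum_t l^t(w^t)-\min_{u\in S^*}\sum_t l^t(u_{z^t}).$$
The benchmark $\mathrm{OPT}(\tau)$ is the least worst-case expected regret of a possibly randomized learner who knows $S^*$ and $\tau$. The adversary still chooses the order of the tasks and the losses.

**Conventions.** Except in the theorem statements, we scale so that $G=1$ and translate so that $0\in S^*$. Our upper bounds hold for the linearized regret $\max_{u\in S^*}\sum_t\langle g^t,w^t-u_{z^t}\rangle$, which dominates the regret. We identify $g^t$ with a vector of $\mathbb R^{Kd}$ that vanishes outside block $z^t$. We set
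$$h(x)=\max_{u\in S^*}\langle u,x\rangle,\qquad \lambda=\log_2(2KT).$$
The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, and $\tilde O(\cdot)$ also hides powers of $\lambda$.

## 3 Methodology

The baseline IOL runs one projected gradient learner per task, with step size $D/\sqrt i$ at the task's $i$-th occurrence. Its regret is at most $\frac32 I(\tau)$, where $I(\tau)=D\sum_z\sqrt{\tau_z}$ (Zinkevich 2003). We next describe learners that use prior knowledge of the counts.

### A Set of Count Vectors

Let $\mathcal T\subset\mathbb N^K$ be finite and closed downward. A *step for task $z$* is a vector of norm at most 1 that vanishes outside block $z$. A *$\mathcal T$-tree* observes independent fair signs $\omega_1,\omega_2,\dots$. As a function of $\omega_{<t}$, it either stops or picks a task $z_t$ and a step $x_t$ for that task. Its counts must stay in $\mathcal T$ on every path. Define
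$$V(\mathcal T)=\sup_{\mathcal T\text{-trees}}\mathbf E\,h\Big(\sum_t\omega_tx_t\Big).$$
This is a sequential Rademacher complexity (Rakhlin, Sridharan and Tewari 2015).

Following the relaxation method of Rakhlin, Shamir and Sridharan (2012), call $\Phi:\mathbb R^{Kd}\times\mathcal T\to\mathbb R$ a *potential* if it is convex in its first argument and satisfies:

- **(P1)** $h(L)\le\Phi(L,\sigma)$ and $\Phi(L+y,\sigma)\le\Phi(L,\sigma)+h(y)$.
- **(P2)** $\frac12\Phi(L+x,\sigma+e_z)+\frac12\Phi(L-x,\sigma+e_z)\le\Phi(L,\sigma)$ whenever $x$ is a step for $z$ and $\sigma+e_z\in\mathcal T$.

> **Algorithm 1: Learning with a potential.** In round $t$, take a subgradient of $\Phi(\cdot,\tau^t)$ at $L=-\frac12\sum_{s<t}g^s$ and play its block $z^t$.

**Proposition 1.** *Algorithm 1 plays blocks of points of $S^*$. Its regret is at most $2\Phi(0,0)$ on every sequence whose counts stay in $\mathcal T$. The least value of $\Phi(0,0)$ over all potentials is $V(\mathcal T)$.*

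We write $\mathcal A(\mathcal T)$ for Algorithm 1 with an optimal potential.

### A Single Count Vector

Let $V(\tau)=V(\{\sigma:\sigma\le\tau\})$. This is nondecreasing in $\tau$.

**Proposition 2.** *For every $\tau$:*

*(a) $V(\tau)\le\mathrm{OPT}(\tau)\le2V(\tau)$.*

*(b) $\sum_z\tau_z\|u_z\|^2\le8V(\tau)^2$ for all $u\in S^*$.*

*(c) If $d=1$, then $V(\tau)=\mathbf E\,h(X)$, where the $X_z$ are independent sums of $\tau_z$ fair signs.*

For $d=1$, part (c) shows that even a learner who is told the whole task sequence cannot guarantee less than $\mathrm{OPT}(\tau)/2$.

## 4 Learning with Unknown Counts

### Decoupling the Counts from the Losses

An adversary can let past losses determine which tasks occur later. Our main technical result limits the gain from doing so.

**Proposition 3.** *There is an absolute constant $C_0$ such that, with $\Lambda=C_0K^{1/6}\lambda^4$, every downward closed set $\mathcal T$ of count vectors with total at most $T$ satisfies*
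$$V(\mathcal T)\le\Lambda\max_{\tau\in\mathcal T}V(\tau).$$

To see where the exponent comes from, scale the maximum to 1 and ignore logarithms. With known counts, $M$ bits describe a comparator up to squared error $1/M$. We show that one description, valid for all counts, loses only a factor $1+\sqrt{K/M}$. Its error falls below the trivial bound $O(1)$ at $M=K^{1/3}$, where chaining pays $\sqrt M=K^{1/6}$.

### Our Algorithm

For $j\in\mathbb Z$, let $\mathcal T_j=\{\sigma:\sum_z\sigma_z\le T,\ V(\sigma)\le2^j\}$. The algorithm assigns each round to one sub-learner, and each sub-learner sees only its own rounds.

> **Algorithm 2: Count-adaptive coordination.** After observing $z^t$:
> 1. If $V(\tau^t)=0$, play $0$.
> 2. Otherwise, if $16\Lambda V(\tau^t)\le I(\tau^t)$, assign the round to $\mathcal A(\mathcal T_j)$ with $j=\lceil\log_2V(\tau^t)\rceil$.
> 3. Otherwise, assign the round to IOL.

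## 5 Performance Guarantees and Analysis

All proofs are in the supplement.

### General Bounds

**Theorem 1.** *For all $K$, $d$, $T$ and $S^*$, and on every sequence of tasks and losses, Algorithm 2 satisfies*
$$\mathrm{Regret}\le\min\Big\{2DG\sum_z\sqrt{\tau_z},\ \ CK^{1/6}\lambda^4\,\mathrm{OPT}(\tau)\Big\}.$$

Since $\sum_z\sqrt{\tau_z}\le\sqrt{TK}$, this never exceeds the leading term of Theorem 1 of Hirnschall et al., or the bound in their Corollary 1. The second term is the new dependence on the structure and on the tasks that occur.

Some structures leave little to gain. The $r$-bounded hemimetrics contain $[r/2,r]^K$. Proposition 2 then shows that, with $S_z=[0,r]$, the first term is already at most $12\,\mathrm{OPT}(\tau)$.

### Approximate Projection Bounds

Algorithm 2 uses full knowledge of $S^*$ and is not efficient. For scalar weights, the case studied in the CoOL experiments, a weaker factor is possible in polynomial time. A *$\delta$-approximate projection* of $y$ is a point $w\in S^*$ with $\|w-y\|^2\le\min_{u\in S^*}\|u-y\|^2+\delta$.

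**Theorem 2.** *Let $d=1$ and $\beta\in(0,1)$. There is a randomized algorithm that accesses $S^*$ only through $\delta$-approximate projections and, with probability at least $1-\beta$, satisfies*
$$\mathrm{Regret}\le\min\Big\{2DG\sum_z\sqrt{\tau_z},\ \ CK^{1/3}\lambda^{3/2}\,\mathrm{OPT}(\tau)\Big\}+CDG.$$
*Its running time, its number of projections and $D^2/\delta$ are polynomial in $K$, $T$ and $1/\beta$.*

This algorithm makes more projections than CoOL does.

### Lower Bounds

**Theorem 3.** *Let $d=G=1$ and $m=\lfloor K^{1/3}\rfloor$.*

*(a) There is a structure $S^*\subseteq[-1,1]^K$ with the following property. For every algorithm and every multiple $T$ of $m^2$, some fixed sequence of $T$ tasks and linear losses has*
$$\mathbf E[\mathrm{Regret}]\ge\tfrac1{36}K^{1/6}\,\mathrm{OPT}(\tau)>0.$$

*(b) Suppose an algorithm accesses $S^*$ only through at most $Q\ge1$ exact projections, with positive definite weight matrices of its choice. Let $k=\ln(4Qm)$, and assume $m\ge4(k+2)$. Then there are a structure with $S_z=[-k-2,k+2]$ and a fixed sequence of $m^2$ rounds such that $\mathrm{OPT}(\tau)\le2m(k+5)$, while $\mathrm{Regret}\ge m^2/2$ with probability at least $1/2$.*

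Part (a) extends to every $d$ by using one coordinate per task, so the exponent in Theorem 1 is optimal. Part (b) gives a factor $\Omega(K^{1/3}/\log(QK))$. Hence the exponent in Theorem 2 is optimal, and the guarantee of Theorem 1 requires $\exp(\tilde\Omega(K^{1/6}))$ projections.

## 6 Related Work

**Sequence-dependent regret.** The closest work is by Foster, Rakhlin and Sridharan (2017), who ask for the best ratio between regret and empirical Rademacher complexity. For linear classes they bound it, up to logarithmic terms, by the UMD constant of the norm. John's theorem bounds that constant by $\sqrt{Kd}$ here. Alternatively, one can run a coin-betting learner on each task (Orabona and Pál 2016; Cutkosky and Orabona 2018). Up to an additive constant, this has regret $\tilde O(\sum_z\|u_z\|\sqrt{\tau_z})$, which is $\tilde O(\sqrt K)\,\mathrm{OPT}(\tau)$ by Proposition 2. For $d=1$, our results show that the largest ratio over classes on a $K$-point domain is $\tilde\Theta(K^{1/6})$.

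**Multi-task learning and optimal regularizers.** Cesa-Bianchi et al. (2022) exploit a specific structure, namely small variance across tasks. Gatmiry, Schneider and Jegelka (2024) compute, in exponential time, a regularizer that is minimax optimal up to a constant for symmetric action and loss sets. That guarantee concerns the worst counts and does not adapt to the realized ones.

**Transductive and oracle-efficient learning.** For a known task sequence and $d=1$, the link to Rademacher complexity is classical (Cesa-Bianchi and Lugosi 1999; Rakhlin, Shamir and Sridharan 2012). Ben-David, Kushilevitz and Mansour (1997) and Chase et al. (2025) compare worst-case online and transductive mistake bounds, whereas we compare sequence by sequence. Haghtalab et al. (2022) give oracle-efficient worst-case bounds on finite domains, and Buzaglo and Hazan (2026) treat i.i.d. contexts. Theorem 3(b) is in the spirit of the oracle lower bound of Hazan and Koren (2016).

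**Techniques.** Lemma 1 builds a fractional cover of the kind used by Block, Dagan and Rakhlin (2021). Lemma 3 uses the minimax and median arguments of sample compression (Moran and Yehudayoff 2016; Hanneke, Kontorovich and Sadigurschi 2019). The main new step is Lemma 2. Theorem 2 combines Gaussian relaxations and coin betting with the factorization of Lozanovskii (1969).

## 7 Conclusions and Future Work

For arbitrary convex structure, the price of not knowing the task counts is $K^{1/6}$ up to logarithms. For scalar weights it rises to $K^{1/3}$ when only polynomially many projections are allowed.

**Logarithmic factors.** Theorem 3(a) has none. We do not know whether those in Theorem 1 are needed.

**Explicit constraints.** Theorem 3(b) treats $S^*$ as a black box. Particular explicit structures may admit efficient algorithms with much smaller factors.

---

## A Outline of the Supplement

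Section B proves Propositions 1 and 2. Sections C and D construct a cover that works for all counts simultaneously. Section E deduces Proposition 3 and Theorem 1, and Sections F and G prove Theorems 2 and 3.

We use Khintchine's inequality in the form $\mathbf E|\sum_i\omega_ia_i|\ge\|a\|/\sqrt2$ (Szarek 1976).

## B Propositions

**Proof of Proposition 1.** Let $a$ be the subgradient taken at $L$ in round $t$. By (P1), $\langle a,y\rangle\le h(y)$ for all $y$, so $a\in S^*$. The function
$$\phi(y)=\Phi(L+y,\tau^t)-\Phi(L,\tau^t)-\langle a,y\rangle$$
is convex, nonnegative and zero at the origin. For $x=-g^t$ this gives $\phi(x/2)\le\frac12\phi(x)\le\frac12\phi(x)+\frac12\phi(-x)$. Combining with (P2),
$$\Phi(L-g^t/2,\tau^t)+\tfrac12\langle a,g^t\rangle\le\Phi(L,\tau^{t-1}).$$
Summing over $t$ and using $\Phi\ge h$ yields $\sum_t\langle g^t,w^t\rangle+h(-\sum_tg^t)\le2\Phi(0,0)$.

Every potential is a supermartingale along every tree, so $V(\mathcal T)\le\Phi(0,0)$. For equality, let $\Phi(L,\sigma)$ be the supremum of $\mathbf E\,h(L+\sum_t\omega_tx_t)$ over trees that start from counts $\sigma$. This is convex in $L$. Stopping at once and the subadditivity of $h$ give (P1). Joining two trees under a common first step gives (P2). ∎

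**Proof of Proposition 2.** (a) The upper bound is Proposition 1. For the lower bound, let the adversary follow a tree with linear losses of gradient $-\omega_tx_t$, and then complete the counts with zero losses. The learner's expected loss is zero, so its expected regret is $\mathbf E\,h(\sum_t\omega_tx_t)$.

(b) Use each task $z$ exactly $\tau_z$ times, with a unit step in the direction of $u_z$. Since $0,u\in S^*$,
$$V(\tau)\ge\mathbf E\Big(\sum_t\omega_t\|u_{z_t}\|\Big)_+\ge\Big(\tfrac18\sum_z\tau_z\|u_z\|^2\Big)^{1/2}.$$

(c) A fixed order with steps $e_z$ gives $V(\tau)\ge\mathbf E\,h(X)$. Conversely, let $X^{\tau-\sigma}$ be defined like $X$ with counts $\tau-\sigma$. By convexity, $\mathbf E\,h(L+X^{\tau-\sigma})$ is a potential. Now apply Proposition 1. ∎

## C Preliminaries

Fix $\mathcal T$ as in Proposition 3. If $\max_{\tau\in\mathcal T}V(\tau)=0$, then $V(\mathcal T)=0$ by Proposition 2(b). Otherwise rescale $S^*$ so that this maximum is 1. Fix a $\mathcal T$-tree, and pad it to depth $T$ with idle rounds in which $x_t=0$. A *path* is a vector $\omega\in\{\pm1\}^T$.

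**Labels.** Let $u(\omega)\in S^*$ attain $h(\sum_t\omega_tx_t)$. Let $y_t(\omega)$ be $\langle u(\omega),x_t\rangle$ rounded toward zero to a multiple of $1/T$. By Proposition 2(b), $y_t$ lies in $\mathcal Y=\frac1T\mathbb Z\cap[-3,3]$, and
$$\sum_ty_t^2\le8,\qquad\mathbf E\,h\Big(\sum_t\omega_tx_t\Big)\le1+\mathbf E\sum_t\omega_ty_t.\tag{1}$$

**Cells.** If round $t$ is the $i$-th occurrence of task $z$, its *cell* is $c_t=(z,\lfloor\log_2i\rfloor)$. Idle rounds share one extra cell. Thus $c_t$ depends only on $\omega_{<t}$, and the number $N$ of possible cells satisfies $2\le N\le2K\lambda$. Let $A(\omega)$ be the set of cells on path $\omega$.

**Forecasts and codes.** A *forecast* is a sequence $f=(f_t)$ in which $f_t$ is a real function of $\omega_{<t}$. At scale $a>0$, it *errs* at $(\omega,t)$ if $|f_t(\omega)-y_t(\omega)|>a$. A *code* is a map $\omega\mapsto f^\omega$ from paths to forecasts, and its *size* is the cardinality of its range. In Lemmas 1 and 2, all forecasts take values in $\mathcal Y$.

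For an integer $M\ge1$, put
$$\Delta_M=\frac{1+\sqrt{N/M}}{M},\qquad\kappa=\frac6{Ma^2}.$$

## D Lemmas

Lemma 1 covers the rounds whose cells are known in advance. Lemma 2 removes this knowledge, at the cost of erring on a constant fraction of the rounds. Lemma 3 converts that guarantee into squared error.

**Lemma 1.** *For all paths $\omega,\omega'$ there are distributions $\mu_{\omega'}$ and $\rho_{\omega,\omega'}$ on forecasts, the first depending only on $\omega'$, such that:*

- *$\mathrm{KL}(\rho_{\omega,\omega'}\,\|\,\mu_{\omega'})\le CM\lambda$;*
- *on path $\omega$, a forecast drawn from $\rho_{\omega,\omega'}$ errs in expectation at no more than $\kappa$ of the rounds with $c_t(\omega)\in A(\omega')$.*

*Proof.* Let $\tau'$ be the counts of $\omega'$. Call a non-idle round *relevant* if its cell lies in $A(\omega')$. If $(z,j)\in A(\omega')$, then $2^j\le\tau'_z$. So on any path, task $z$ has at most $2\tau'_z$ relevant rounds. Assign the first $\tau'_z$ of these to one copy of $\mathcal A(\{\sigma\le\tau'\})$, and the rest to a second copy.

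Given $s\in\{-1,0,1\}^T$, feed these learners the gradients $-s_tx_t$. On a relevant round, let $p_t\in\mathcal Y$ be the inner product of their prediction with $x_t$, rounded toward zero. On other rounds, let $p_t=0$. Then $p_t$ depends only on $s_{<t}$ and $\omega_{<t}$. Each copy has regret at most 2, and each of the two roundings costs at most 1 in total. Hence, for all $\omega$ and $s$,
$$\sum_{t\text{ relevant}}s_t(y_t-p_t)\le6.\tag{2}$$

*Case $Ma\le1$.* Let $\mu_{\omega'}$ be the law of the forecast $p$ when $s$ is uniform on $\{\pm1\}^T$. To define $\rho_{\omega,\omega'}$, draw the signs $s_t$ sequentially along $\omega$. Give $s_t$ the conditional mean $Ma\cdot\mathrm{sign}(y_t-p_t)$ if $t$ is relevant and $p$ errs there, and mean zero otherwise.

Let $b$ be the expected number of relevant errors. Taking expectations in (2) gives $Ma^2b\le6$, so $b\le\kappa$. A sign with mean $\gamma$ has divergence at most $\gamma^2$ from a fair sign. By the chain rule and data processing, the divergence in the lemma is at most $(Ma)^2b\le6M$.

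*Case $Ma>1$.* Consider lists of at most $6M$ distinct rounds, each with a sign and a label. A list defines a forecast as follows. At listed rounds, use the listed sign as $s_t$ and output the listed label. At other rounds, use $s_t=0$ and output $p_t$. Let $\mu_{\omega'}$ be the law obtained from a uniformly random list.

Along $\omega$, list each relevant round with $|y_t-p_t|>a$, together with $\mathrm{sign}(y_t-p_t)$ and $y_t$. By (2), there are at most $6/a<6M$ such rounds. The resulting forecast makes no relevant errors, and we take $\rho_{\omega,\omega'}$ to be its point mass. The divergence is at most $6M\ln(2T|\mathcal Y|+1)\le CM\lambda$. ∎

**Lemma 2.** *Let $n\ge C_1\Delta_M/a^2$, where $C_1$ is a large absolute constant. Let $\nu$ be any distribution on paths, and let $q(\cdot\mid\omega)$ be distributions on $[T]$ with $q\le1/n$. Then there is a code of size at most $\exp(CM\lambda^2)$ such that, for $\omega\sim\nu$ and $t\sim q(\cdot\mid\omega)$, the forecast $f^\omega$ errs at $(\omega,t)$ with probability at most $1/3$.*

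*Proof.* Choose an integer $k\ge M$ with $k=O(M\lambda)$ that is at least 250 times the divergence bound of Lemma 1. Consider the following experiment.

1. Draw $\omega\sim\nu$, and then $t_1,\dots,t_k$ independently from $q(\cdot\mid\omega)$.
2. Let $Z_i=c_{t_i}(\omega)$ and $Z=(Z_1,\dots,Z_k)$.
3. Using only $Z$, draw $\omega'$ from the conditional law of $\omega$ given $Z$.

The joint law is invariant under permutations of the $k$ samples, and every $Z_i$ lies in $A(\omega')$.

**Step 1: The cover for $\omega'$ fits the sample.** Let $\pi_t(\omega,\omega')$ be the probability that a forecast drawn from $\rho_{\omega,\omega'}$ errs at $(\omega,t)$. Set it to zero when $c_t(\omega)\notin A(\omega')$, which never happens at a sampled round. Lemma 1 gives $\sum_t\pi_t\le\kappa$. We claim that
$$\mathbf E\,\pi_{t_k}\le0.28.\tag{3}$$

Let $Q_c(\omega)$ be the mass that $q(\cdot\mid\omega)$ gives to the rounds in cell $c$. Put $\theta=(kN)^{-1/2}$. At least one of the following three events occurs.

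*(i) $Q_{Z_k}(\omega)\le\theta<Q_{Z_k}(\omega')$.* Given $Z$, the two paths are independent and identically distributed. So this event has probability at most $1/4$.

*(ii) $Q_{Z_k}(\omega)>\theta$.* Write $Q_c=Q_c(\omega)$, and let $m_c$ be the multiplicity of $c$ in $Z$. By Markov's inequality, conditionally on $(\omega,t_k)$, the event $m_{Z_k}>1+100kQ_{Z_k}$ has probability at most $1/100$.

Call $c$ *good* if $Q_c>\theta$ and $m_c\le1+100kQ_c$, and let $\kappa_c=\sum_{t:c_t(\omega)=c}\pi_t$. Given $(\omega,Z,\omega')$, the round $t_k$ is distributed as $q$ conditioned on cell $Z_k$. The conditional mean of $\pi_{t_k}$ is therefore at most $\kappa_{Z_k}/(nQ_{Z_k})$. Averaging over the $k$ exchangeable indices,
$$\mathbf E\big[\pi_{t_k}\mathbf 1\{Z_k\text{ good}\}\big]\le\mathbf E\sum_{c\text{ good}}\frac{m_c}{k}\,\frac{\kappa_c}{nQ_c}\le\Big(\frac1{k\theta}+100\Big)\frac\kappa n.$$

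*(iii) $Q_{Z_k}(\omega')\le\theta$.* Let $Z^-=(Z_1,\dots,Z_{k-1})$ and $\bar Q_c=\Pr(Z_k=c\mid Z^-)$. The event $\bar Q_{Z_k}<1/(100N)$ has probability at most $1/100$. On the rest of (iii), Bayes' rule gives
$$\Pr(\omega'\mid Z)=\Pr(\omega'\mid Z^-)\,\frac{Q_{Z_k}(\omega')}{\bar Q_{Z_k}}\le100N\theta\,\Pr(\omega'\mid Z^-).$$
If $\omega'$ is instead drawn from $\Pr(\cdot\mid Z^-)$, it is independent of $t_k$ given $\omega$. In that experiment the mean of $\pi_{t_k}$ is at most $\kappa/n$. So the rest of (iii) contributes at most $100N\theta\kappa/n$.

Since $1/(k\theta)=N\theta=\sqrt{N/k}\le\sqrt{N/M}$, the three events together give
$$\mathbf E\,\pi_{t_k}\le0.27+\big(101\sqrt{N/M}+100\big)\kappa/n.$$
This proves (3) for large $C_1$.

**Step 2: Predicting one sample from the earlier ones.** Order the samples by time, breaking ties uniformly at random. For sample $i$, draw a forecast $f$ with probability proportional to $\mu_{\omega'}(f)e^{-\eta L_i(f)}$. Here $\eta=1/5$, and $L_i(f)$ counts the errors of $f$ on the samples that precede $i$.

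Let $\varepsilon_i$ be the probability that the drawn forecast errs on sample $i$, and let $L(f)$ count the errors on all $k$ samples. The usual analysis of exponential weights gives
$$(1-e^{-\eta})\sum_i\varepsilon_i\le-\ln\mathbf E_{f\sim\mu_{\omega'}}e^{-\eta L(f)}\le\eta\,\mathbf E_{f\sim\rho_{\omega,\omega'}}L(f)+\mathrm{KL}(\rho_{\omega,\omega'}\,\|\,\mu_{\omega'}).$$
Take expectations, and use exchangeability and (3):
$$\mathbf E\,\varepsilon_k\le\frac{0.28\,\eta+1/250}{1-e^{-\eta}}<\frac13.$$

**Step 3: The code.** The message for $\omega$ is $(t_i,Z_i,y_{t_i})_{i<k}$. At round $t$, a decoder sets $t_k=t$ and $Z_k=c_t$. It draws $\omega'$ and the tie-breaking order, draws $f$ for sample $k$ as in Step 2, and outputs $f_t$. It outputs 0 if $Z$ has probability zero.

The decoder needs only the message and $\omega_{<t}$. For $t\sim q(\cdot\mid\omega)$, it errs with probability $\mathbf E\,\varepsilon_k$. Fix its random choices, for all messages and histories, so that this probability does not increase. Then fix the best message for each $\omega$. Each message now determines a forecast, and there are at most $(TN|\mathcal Y|)^k\le\exp(CM\lambda^2)$ messages. ∎

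Let $\bar M=2^J$ be the least power of two that is at least $\max\{T,N\}$. Note that $J=O(\lambda)$.

**Lemma 3.** *For each $M\le\bar M$ there is a random code $v$, always of size at most $\exp(CM\lambda^4)$, such that for every path $\omega$,*
$$\mathbf E_v\sum_t\big(v_t^\omega(\omega)-y_t(\omega)\big)^2\le C\lambda\Delta_M.$$

*Proof.* Fix a scale $a\le3$, and let $n=\lceil C_1\Delta_M/a^2\rceil$. We first find a random code such that, on each path, fewer than $n$ rounds have error probability above $1/3$. This is trivial if $n>T$.

Otherwise, consider a finite zero-sum game. One player picks a path $\omega$ and a set $B$ of $n$ rounds. The other picks a $\mathcal Y$-valued code within the size bound of Lemma 2, and pays the fraction of $B$ on which $f^\omega$ errs. A mixed strategy of the first player defines $\nu$ and $q(t\mid\omega)=\Pr(t\in B\mid\omega)/n$. By Lemma 2, the value of the game is at most $1/3$. The minimax theorem gives a random code that pays at most $1/3$ against every $(\omega,B)$, and this code has the required property.

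Take the pointwise median of an odd number of independent copies, at least $36\ln\bar M$ and at most $O(\lambda)$ of them. By Hoeffding's inequality, each error probability that was at most $1/3$ falls to at most $\bar M^{-2}$. The new code has size $\exp(O(M\lambda^3))$. On each path, its expected number of errors is at most
$$n-1+T/\bar M^2\le(C_1+9)\Delta_M/a^2.$$

Construct such a code $f^j$ at each scale $a_j=3\cdot2^{-j}$, for $1\le j\le J$. Starting from $v^0=0$ and $a_0=3$, let $v^j_t$ be the point of $[v_t^{j-1}-a_{j-1},\,v_t^{j-1}+a_{j-1}]$ nearest to $f^j_t$. Set $v=v^J$. This code has size $\exp(O(M\lambda^4))$.

If none of $f^1,\dots,f^j$ errs at round $t$, then $|v_t^j-y_t|\le a_j$ by induction. Indeed, projection onto an interval that contains $y_t$ cannot increase the distance to $y_t$. If $j$ is the first scale with an error, the remaining moves total at most $2a_{j-1}$. In that case $|v_t-y_t|\le3a_{j-1}=6a_j$. The expected squared error is therefore at most
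$$36J(C_1+9)\Delta_M+9T/\bar M^2=O(\lambda\Delta_M).\qquad∎$$

## E Proof of Theorem 1

### Preparation

Let $\omega$ be uniform. For every forecast $f$ and every $\eta>0$,
$$\mathbf E\exp\Big(\eta\sum_t\omega_tf_t-\frac{\eta^2}2\sum_tf_t^2\Big)\le1.$$
Sum this over the range of a code of size at most $s$, and apply Jensen's inequality. Then average over the code and optimize $\eta$. For any such random code that is independent of $\omega$, we obtain
$$\mathbf E\sum_t\omega_tf^\omega_t(\omega)\le\Big(2\ln s\cdot\mathbf E\sum_tf_t^\omega(\omega)^2\Big)^{1/2}.\tag{4}$$

### Step 1: Proof of Proposition 3

Let $i_0=\lceil\frac13\log_2N\rceil$. For $i_0\le i\le J$, let $v^{(i)}$ be the code of Lemma 3 with $M=2^i$, and set $v^{(i_0-1)}=0$.

The difference $v^{(i)}-v^{(i-1)}$ has size $\exp(O(2^i\lambda^4))$ and expected squared norm $O(\lambda\Delta_{2^i})$. For $i=i_0$, the norm bound uses (1) and $\Delta_{2^{i_0}}\ge2^{-3/2}$. By (4), the $i$-th difference contributes
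$$O\big(\lambda^{5/2}(1+(N/2^i)^{1/4})\big)$$
to $\mathbf E\sum_t\omega_ty_t$. By Cauchy–Schwarz, the remainder $y-v^{(J)}$ contributes $O(\sqrt{T\lambda\Delta_{\bar M}})=O(\sqrt\lambda)$. Summing over $i$,
$$\mathbf E\sum_t\omega_ty_t=O\big(\lambda^{5/2}(\lambda+N^{1/6})\big)=O(K^{1/6}\lambda^4).$$
The tree was arbitrary, so (1) proves Proposition 3. ∎

### Step 2: Combination

Rounds with $V(\tau^t)=0$ have no regret, by Proposition 2(b). The counts of the rounds given to $\mathcal A(\mathcal T_j)$ stay in $\mathcal T_j$. By Propositions 1 and 3, that learner has regret at most $2\Lambda2^j$.

Let $t_1$ be the last round given to any of these learners. Summing over $j\le\lceil\log_2V(\tau^{t_1})\rceil$, their total regret is at most
$$8\Lambda V(\tau^{t_1})\le\min\{\tfrac12I(\tau),\ 8\Lambda V(\tau)\}.$$
Let $t_2$ be the last round given to IOL. Its regret is at most
$$\tfrac32I(\tau^{t_2})\le\min\{\tfrac32I(\tau),\ 24\Lambda V(\tau)\}.$$
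A sub-learner that receives no rounds contributes zero. The total is at most $\min\{2I(\tau),32\Lambda V(\tau)\}$, and $V(\tau)\le\mathrm{OPT}(\tau)$. ∎

## F Proof of Theorem 2

### Preparation

Scale so that $D=1$, and take the answer to one projection as the origin. Then $S^*\subseteq[-1,1]^K$. Let $\xi$ be a standard Gaussian vector, let products and square roots of vectors act coordinatewise, and define
$$W(s)=\mathbf E\,h(s\xi)+(KT)^{-2}\|s\|_1.$$
This norm is invariant under sign changes, so it is nondecreasing in each $|s_z|$. It is at most $2\|s\|_1$. For $u\in S^*$,
$$\Big(\sum_z\tau_zu_z^2\Big)^{1/2}\le\sqrt{2\pi}\,W(\sqrt\tau),\qquad W(\sqrt\tau)\le\sqrt{2\ln(2T)}\,V(\tau)+\frac1{K^2T}.\tag{5}$$
The first inequality follows from $h(x)\ge\langle u,x\rangle_+$. For the second, write $\sqrt\tau\,\xi$ as $\sum_t\gamma_te_{z^t}$ with independent standard Gaussians $\gamma_t$. Condition on the $|\gamma_t|$, and use $\mathbf E\max_t|\gamma_t|\le\sqrt{2\ln(2T)}$.

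For $\alpha>0$, let $\psi(x)=\max_{u\in S^*}\{\langle u,x\rangle-\frac\alpha2\|u\|^2\}$. Then $h-\alpha K/2\le\psi\le h$, and $\nabla\psi(x)$ is the projection of $x/\alpha$ onto $S^*$. A $\delta$-approximate projection $\hat w$ of $x/\alpha$ satisfies
$$\|\hat w-\nabla\psi(x)\|^2\le\delta,\qquad\langle\hat w,x\rangle\ge h(x)-\alpha(K+\delta)/2.$$

We take $\alpha\le1/(KT)$ and $\delta$ to be sufficiently small inverse polynomials in $K$, $T$ and $1/\beta$. Each expectation needed below is estimated to inverse polynomial accuracy from polynomially many fresh samples. By Chebyshev's inequality, all these estimates are accurate with probability at least $1-\beta/2$.

### Step 1: Weights for the Tasks

Let $v^*$ minimize $\Psi(v)=KW(v)-\sum_z\ln v_z$ over positive vectors. Then $(1/(Kv_z^*))_z$ is a subgradient of $W$ at $v^*$. By homogeneity,
$$W(v^*)=1,\qquad\sum_zs_z/v_z^*\le KW(s)\quad\text{for all }s.$$
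In particular, $v^*\in[1/(2K),(KT)^2]^K$. With $r_z=v_z/v_z^*$, the same relations give
$$\Psi(v)-\Psi(v^*)\ge\sum_z(r_z-1-\ln r_z).$$
So every $0.1$-minimizer $v$ has all $r_z\in[1/2,2]$, and hence
$$W(v)\le2,\qquad\sum_zs_z/v_z\le2KW(s)\quad\text{for all }s\ge0.\tag{6}$$

We find such a $v$ by the stochastic subgradient method on the box above. On a domain of diameter $R$, with subgradients of second moment at most $H^2$, its expected error after $i$ steps is $O(RH/\sqrt i)$ (Nemirovski et al. 2009). Using $\varepsilon$-subgradients adds $\varepsilon$ to this bound. Here $R$ and $H$ are polynomial, and $\xi\hat w$ is an $\alpha(K+\delta)/2$-subgradient of $v\mapsto h(v\xi)$. By Markov's inequality, polynomially many steps succeed with probability at least $1-\beta/2$.

### Step 2: Assigning the Rounds

Give round $t$ the level $j=\lceil\log_2(\sqrt{\tau^t_{z^t}}/v_{z^t})\rceil$. There are $O(\lambda)$ possible levels. Let $n=\lceil K^{2/3}\rceil$. At each level, the rounds of the first $n$ distinct tasks seen at that level go to private learners, one per task. All other rounds at that level go to a joint learner for the level.

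*Private learners.* For any $\varepsilon>0$, there is an efficient learner on an interval containing 0 whose regret against $u$ after $i$ rounds is $O(\varepsilon+|u|\sqrt{i\ln(2+i|u|/\varepsilon)})$ (Orabona and Pál 2016; Cutkosky and Orabona 2018). Take $\varepsilon=1/K$. Only $O(n\lambda)$ tasks use a private learner. By Cauchy–Schwarz and (5), their total regret is $O(1+K^{1/3}\lambda W(\sqrt\tau))$.

*Joint learners.* At level $j$, the counts are at most $b_z=4^jv_z^2$. On $\{\sigma\le b\}$, define
$$\Phi(L,\sigma)=\mathbf E\,\psi\Big(L+\sqrt{\tfrac\pi2(b-\sigma)}\,\xi\Big)+\frac{\alpha K}2.$$
Property (P1) follows from the definition of $\psi$ and Jensen's inequality. For (P2), write $\Phi(L,\sigma)=\mathbf E\,\Phi(L+\sqrt{\pi/2}\,\gamma e_z,\sigma+e_z)$ with $\gamma$ standard Gaussian. Condition on the sign of $\gamma$, and use convexity together with $\mathbf E|\gamma|=\sqrt{2/\pi}$.

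By Proposition 1 and (6), this learner has regret at most $2\sqrt{2\pi}\,2^j+\alpha K$. The gradient of $\Phi$ is an expected projection. We play an average of approximate projections that is within $1/T$ of it, which adds at most 1 to the total regret.

The joint learner at level $j$ is used only if $n$ tasks have $\sqrt{\tau_z}/v_z>2^{j-1}$. By (6), this forces $n2^{j-1}\le2KW(\sqrt\tau)$. Summing over $j$, the joint learners have total regret $O(1+K^{1/3}W(\sqrt\tau))$.

### Step 3: Combination

The learner of Step 2 has regret at most $B(\tau)+C$, where $B(\tau)=CK^{1/3}\lambda W(\sqrt\tau)$ is nondecreasing. In each round, estimate $B(\tau^t)$ to within 1. Give the round to this learner if the estimate is at most $I(\tau^t)/2$, and to IOL otherwise.

The last-round argument of Section E bounds the total regret by $\min\{2I(\tau),4B(\tau)\}+O(1)$. The second inequality in (5) and Proposition 2(a) finish the proof. ∎

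## G Proof of Theorem 3

Index $m^3$ of the tasks by $(i,j,r)\in[m]^3$. The remaining tasks are fixed at zero and never occur. Both constructions have $m$ phases, and phase $i$ uses one task $(i,j,r)$ for each $j$.

### Part (a)

**Structure.** For each sign string $\sigma_{<i}$ of length less than $m$ and each $j$, draw $r(\sigma_{<i},j)\in[m]$ independently and uniformly. For $\sigma\in\{\pm1\}^m$, put
$$B_i(\sigma)=\{(i,j,r(\sigma_{<i},j)):j\in[m]\},\qquad u^\sigma=\sum_i\sigma_i\mathbf 1_{B_i(\sigma)}.$$
Suppose $\sigma$ and $\sigma'$ first differ at $i_0$. Their overlap $Y=\sum_{i>i_0}|B_i(\sigma)\cap B_i(\sigma')|$ is binomial with mean at most $m$. Therefore
$$\Pr(Y\ge4m)\le4^{-4m}\,\mathbf E\,4^Y\le(e^3/256)^m.$$
There are fewer than $4^m$ pairs, and $4e^3<256$. So we can fix $r$ such that every overlap is at most $4m$. Let $S^*=\mathrm{conv}\{u^\sigma\}$.

**Regret.** Let $T=pm^2$. In phase $i$, present each task of $B_i(\sigma)$ exactly $p$ times, with losses $w\mapsto-\omega_tw$ for independent fair signs $\omega_t$. Then let $\sigma_i$ be the sign of the sum of this phase's $\omega_t$, with ties going to $+1$. This is well defined because $B_i(\sigma)$ depends only on $\sigma_{<i}$.

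The learner's expected loss is zero. By Khintchine's inequality, the expected loss of $u^\sigma$ is at most $-m\sqrt{pm/2}$. So some fixed sequence has expected regret at least $m\sqrt{pm/2}$.

**Benchmark.** Fix that sequence and its string $\sigma$, and let $X$ be as in Proposition 2(c). Put
$$P_i=\sum_{i'\le i}\sigma_{i'}\sum_{z\in B_{i'}(\sigma)}X_z.$$
Then $\langle u^\sigma,X\rangle=P_m$. If $\sigma'$ first differs from $\sigma$ at $i_0$, then $\langle u^{\sigma'},X\rangle$ equals $2P_{i_0-1}-P_{i_0}$ plus a sum of at most $4mp$ independent fair signs.

Doob's inequality gives $\mathbf E\max_i|P_i|\le2m\sqrt p$. The subgaussian maximal inequality over the $2^m$ strings then gives
$$V(\tau)\le6m\sqrt p+\sqrt{8mp\cdot m\ln2}\le9m\sqrt p.$$
Hence $\mathrm{OPT}(\tau)\le18m\sqrt p$, and $\mathrm{OPT}(\tau)>0$ because $\sigma_1$ can take either sign. Since $m\ge K^{1/3}/2$, the ratio is at least $\sqrt{m/2}/18\ge K^{1/6}/36$. ∎

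### Part (b)

**Structure.** Draw $r_{ij}\in[m]$ and $\sigma_{ij}\in\{\pm1\}$ independently and uniformly. Let $B_i=\{(i,j,r_{ij}):j\in[m]\}$. Let $u_i$ carry the signs $\sigma_{ij}$ on $B_i$, and let $U_i=[-1,1]^{B_i}$. Both vanish outside $B_i$.

Write $x_i$ for the part of $x$ with first index $i$, and $h_F$ for the support function of a set $F$. Let $E_i$ be the convex set with
$$h_{E_i}(x)=\tfrac2m\|x_i\|_1+k\|x_i\|_\infty.$$
Define
$$F_i=u_1+\dots+u_{i-1}+U_i+E_{i+1}+\dots+E_m,\qquad S^{(i)}=\mathrm{conv}(F_1\cup\dots\cup F_i),$$
and let $S^*=S^{(m)}$. Phase $i$ presents each task of $B_i$ once, with loss $w\mapsto-\sigma_{ij}w$.

**Benchmark.** Let $X$ carry independent fair signs on $\bigcup_iB_i$. Then $h_{U_i}(X)=m$ and $h_{E_i}(X)=k+2$. Doob's inequality gives $\mathbf E\max_i\langle u_1+\dots+u_{i-1},X\rangle\le2m$. Thus $V(\tau)\le m(k+5)$, and so $\mathrm{OPT}(\tau)\le2m(k+5)$.

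**Projections do not reveal later phases.** Fix $x$ with $x_i\ne0$. The variable $Y=h_{U_i}(x)/\|x_i\|_\infty$ is a sum of independent variables in $[0,1]$, with mean $\|x_i\|_1/(m\|x_i\|_\infty)$. Hence $\mathbf E\,e^Y\le e^{2\mathbf EY}$, and Markov's inequality gives
$$\Pr\big(h_{U_i}(x)>h_{E_i}(x)\big)\le e^{-k}.\tag{7}$$
This is trivial when $x_i=0$. Also, since $u_i\in U_i$,
$$h_{F_{i+1}}-h_{F_i}\le h_{U_{i+1}}-h_{E_{i+1}}.\tag{8}$$

Simulate the algorithm by answering its queries in phase $i$ with projections onto $S^{(i)}$. This set depends only on $B_1,\dots,B_i$ and the signs of earlier phases.

Suppose a query point $y$ with weight matrix $\Sigma$ receives the answer $w$. The vector $x=\Sigma(y-w)$ satisfies $\langle x,w\rangle=h_{S^{(i)}}(x)$, and it is independent of $B_{i+1},\dots,B_m$. By (7) and (8), we have $h_{S^*}(x)=h_{S^{(i)}}(x)$ except with probability at most $me^{-k}$. In that case $w$ is also the projection onto $S^*$. So the simulated and real runs coincide except with probability at most $Qme^{-k}=1/4$.

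**Regret.** In the simulation, each prediction is independent of the sign used in its round. The total loss is therefore a sum of martingale differences, with variance at most $m^2(k+2)^2$. By Chebyshev's inequality, it is below $-m^2/2$ with probability at most $4(k+2)^2/m^2\le1/4$.

The comparator $\sum_iu_i\in F_m$ has loss $-m^2$. So the real regret is at least $m^2/2$ with probability at least $1/2$. By averaging, some fixed choice of the $r_{ij}$ and $\sigma_{ij}$ has the same property. ∎
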